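# CUBS: Confidence Balls Using Borrowed Strength

Claude

*Autonomous unpublished manuscript*

CUBS attaches confidence balls to a large number of estimated curves. We observe $N$ curves at $m$ points each, with Gaussian errors of known variance, and require that all but a fraction $\gamma$ of the balls cover, whatever the curves are. For one curve, the radius cannot be of smaller order than $m^{-1/4}$. We find what replaces this bound for fixed $\gamma\le1/10$ and large $N$. The optimal order is $(Nm)^{-1/4}$ when all the curves are flat. It is $m^{-1/4}(\log N)^{-3/4}+(m\log N)^{-1/2}$ when a fixed positive fraction, less than $\gamma$, are arbitrary. We deduce how many curves are needed to adapt to Sobolev smoothness. For nearly flat curves we find the exact asymptotic radius, which decreases in steps as $N$ grows.

Key words and phrases: Adaptation, average coverage, Chebyshev polynomials, honest confidence sets, moment matching, smoothing.

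## 1 Introduction

Serban and Wasserman (2005) bound the error in clustering $N$ estimated curves by placing a confidence ball around each one. They use the balls of Beran and Dümbgen (1998) at level $\alpha/N$, and cite Li (1989) for the fact that a radius of order $m^{-1/4}$ cannot be improved.

Li's theorem concerns one curve. A microarray has thousands, and the clustering bound does not need all of them to be covered. That bound counts the balls that cross a cluster boundary. If $\gamma N$ balls may miss, it is enough to add $\gamma N$ to the count. So we ask: *how small can honest confidence balls be when there are many curves and some misses are allowed?*

In the Gaussian model with known variance, we obtain the following answers for large $N$.

1. If at most $N^{1/2-\delta}$ misses are allowed, the Bonferroni radius has the optimal order at flat curves.
2. If a fixed fraction $\gamma\le 1/10$ may miss, an honest radius can be attached to any estimator computed after splitting the data. Up to a factor tending to one, it exceeds a quantile of the true errors by $O(m^{-1/4}(\log N)^{-3/4}+(m\log N)^{-1/2})$. This order is optimal.
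3. Fix $\gamma\le1/10$ and $\beta>1/2$, and let $N_\beta=m^{(2\beta-1)/(2\beta+1)}$. If all the curves have smoothness $\beta$, honest balls can shrink at the estimation rate exactly when $N\gtrsim N_\beta$. If a small fixed fraction are arbitrary, the condition becomes $\log N\gtrsim N_\beta^{1/3}$. Theorem 4 gives the rate between these extremes.
4. For nearly flat curves, honesty inflates the radius by exactly $\cosh(s^{-1}\operatorname{arccosh}\gamma^{-1/2})$, where $s$ is the number of moments of the squared norms that can be estimated.

The one-curve theory is developed in Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006). Its limits can be avoided by excluding some curves (Bull and Nickl, 2013; Nickl and Szabó, 2016) or, for bands, by weakening coverage within the curve (Genovese and Wasserman, 2008; Cai, Low and Ma, 2014). We exclude no configuration of curves.

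Closest in aim are Armstrong, Kolesár and Plagborg-Møller (2022), who obtain average coverage for scalar means from estimated moments. For related inference on mixing distributions see Brennan, Vinayak and Jamieson (2020) and Ignatiadis and Wager (2022). When every curve is flat, our rates correspond to known detection boundaries (Gayraud and Ingster, 2012; Kotekal and Gao, 2024). The main contribution is the treatment of curves that are not all flat.

Applying Chebyshev polynomials to an empirical Laplace transform is an idea of Carpentier, Delattre, Roquain and Verzelen (2021), who found a factor $\log^{-3/2}$ in estimating the smallest of many normal means. Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2020).

## 2 The Model

We work in the Fourier domain and identify a curve with its coefficients $\theta_i\in\mathbb R^m$. The data are

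$$Y_i=\theta_i+m^{-1/2}Z_i,\qquad i=1,\dots,N,$$

where the $Z_i$ are independent $N(0,I_m)$ vectors. The noise variance is known and has been scaled to one. The array $\Theta=(\theta_1,\dots,\theta_N)$ is fixed and unrestricted. Constant terms have been discarded, so a curve is *flat* if $\theta_i=0$.

The letters $c,C,N_0$ denote positive constants that do not depend on $m$, $N$ or $\Theta$. We write $T_n$ for the Chebyshev polynomial of degree $n$.

## 3 Balls for Many Curves

### 3.1 Honesty

Let $\mathbb B_1,\dots,\mathbb B_N$ be closed balls. Their centers and radii may depend on all the data and on extra randomization. We call them *$(\gamma,\alpha)$-honest* if

$$\mathbb P_\Theta\big(\#\{i:\theta_i\notin\mathbb B_i\}\le\gamma N\big)\ge1-\alpha\qquad\text{for every }\Theta .$$

### 3.2 Size

The attainable size will depend on the number $k$ of curves about which nothing is known. Define

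$$h(L)=\frac{\sqrt{m+L}}{m\,L^{3/2}},\qquad L_k=\log\Big(e+\frac{k^2}{N}\Big).$$

The function $h$ is decreasing, and $h(L)\asymp m^{-1/2}L^{-3/2}+(mL)^{-1}$. Li's bound for the squared radius has order $h(1)$.

## 4 CUBS

### 4.1 The Method

**Step 1. Splitting.** Draw independent $N(0,I_m)$ vectors $Z_i'$ and let

$$Y_i'=Y_i+m^{-1/2}Z_i',\qquad Y_i''=Y_i-m^{-1/2}Z_i'.$$

The two copies are independent.

**Step 2. Centering.** Compute centers $t_1,\dots,t_N$ from $Y'$ by any method, such as smoothing followed by clustering. Let $d_i=\|t_i-\theta_i\|$ and $\lambda_i=md_i^2/2$. Given $Y'$, the variables

$$V_i=\tfrac m2\|Y_i''-t_i\|^2\sim\chi^2_m(\lambda_i)$$

are independent. Robins and van der Vaart (2006) use splitting in this way for one curve.

**Step 3. Pooling.** For $0\le z\le1/4$, estimate $M(z)=N^{-1}\sum_ie^{-z\lambda_i}$ by

$$\widehat M(z)=\frac1N\sum_{i=1}^N(1-2z)^{-m/2}\exp\Big(-\frac{zV_i}{1-2z}\Big).$$

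We show in the Appendix that, given $Y'$, this is unbiased and

$$N\,\mathbb V(\widehat M(z))\le e^{3mz^2}-1+z. \tag{1}$$

**Step 4. Radius.** Let $H_n=4\sqrt{n(m+n)}$ and $\tau_n=2^{n+1}/\sqrt{\alpha N}$. Call $(n,H,p)$ *admissible at* $x>0$ if

- $n\ge1$ and $H=2^lH_n$ for an integer $l\ge0$;
- $p(u)=\sum_{j=0}^np_ju^j$ is nonnegative on $[0,1]$ and at least one on $[0,e^{-x/H}]$.

Taking the infimum over admissible triples, define

$$\Gamma(x)=\inf\Big\{\sum_jp_j\widehat M(j/H)+\tau_n\sum_j|p_j|\Big\},\qquad \widehat x=\inf\{x:\Gamma(x)\le\gamma\}.$$

The ball $\mathbb B_i$ has center $t_i$ and radius $\widehat r=\sqrt{2\widehat x/m}$. For given $n$ and $H$, the minimization is a linear program.

### 4.2 Coverage

**Theorem 1** *For every $\Theta$ there is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\#\{i:\lambda_i\ge x\}\le N\Gamma(x)$ for all $x>0$. In particular, CUBS is $(\gamma,\alpha)$-honest for all $N$ and $m$.*

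**Proof.** Let $\mathcal E$ be the event that $|\widehat M(z)-M(z)|\le\tau_n$ whenever $z=j/(2^lH_n)$ with $1\le j\le n$ and $l\ge0$. For such $z$ we have $z\le2^{-l}/4$ and $3mz^2\le4^{-l}(3n/16)$. By convexity, the right side of (1) is at most $2^{-l}(5/4)^n$. Chebyshev's inequality gives

$$\mathbb P(\mathcal E^c)\le\sum_{n\ge1}\sum_{l\ge0}n\,2^{-l}(5/4)^n\frac{\alpha}{4^{n+1}}<\alpha .$$

For an admissible triple, $I(\lambda\ge x)\le p(e^{-\lambda/H})$. Averaging over the $\lambda_i$ proves the first claim. Since $\Gamma$ is nonincreasing, letting $x\downarrow\widehat x$ proves the second. ∎

The event $\mathcal E$ does not involve $\gamma$, so $\gamma$ may be chosen after seeing the data.

### 4.3 The Size of the Balls

Let $d(\gamma')$ be the smallest nonnegative number exceeded by at most $\gamma'N$ of the $d_i$. This is the radius we would use, with $\gamma'N$ misses, if the errors were known. Let $S_k$ be the sum of the $N-k$ smallest $d_i^2$.

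**Theorem 2** *On $\mathcal E$ the following hold, for any curves and any centers.*

*(a) Let $0\le\gamma'<\gamma<1$. There are $C,N_0$, depending only on $\gamma-\gamma'$ and $\alpha$, such that for $N\ge N_0$,*

$$\widehat r\le\Big(1+\frac C{\log N}\Big)d(\gamma')+C\sqrt{h(\log N)}.$$

*(b) There are $c,C$, depending only on $\alpha$, such that whenever $k+\sqrt N\le c\gamma N$,*

$$\widehat r^{\,2}\le C\,\frac{S_k+(k+\sqrt N)\,h(L_k)}{\gamma N}.$$

**Proof.** V. Markov's inequality states that a polynomial of degree at most $n$, bounded by one on $[-1,1]$, has $j$th derivative bounded there by $T_n^{(j)}(1)$ (Rivlin, 1990). Hence

$$\sum_j|p_j|\le T_n(3)\max_{[0,1]}|p|\le6^n\max_{[0,1]}|p|.$$

On $\mathcal E$, every admissible triple therefore gives

$$\Gamma(x)\le\frac1N\sum_ip(e^{-\lambda_i/H})+E_n\max_{[0,1]}|p|,\qquad E_n=\frac{4\cdot12^n}{\sqrt{\alpha N}}. \tag{2}$$

Write $u=\cos^2(\varphi/2)$ with $0\le\varphi\le\pi$. An even trigonometric polynomial of degree $n$ in $\varphi$ is a polynomial of degree $n$ in $u$.

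(a) Put $\delta=\gamma-\gamma'$, $n=\lfloor(\log N)/6\rfloor$ and $w=4\pi/(\delta n)$. For large $N$ we have $E_n\le\delta/4$ and $w\le1/5$. Let $x_0=md(\gamma')^2/2$, and let $H$ be the smallest $2^lH_n$ that is at least $x_0$. Then $H\le\max(H_n,2x_0)$. Define $x_1$ by

$$\sqrt{x_1}=\sqrt{x_0}+2w\sqrt H .$$

Let $\varphi_0,\varphi_1$ be the angles corresponding to $u=e^{-x_0/H}$ and $u=e^{-x_1/H}$. When $u=e^{-v^2}$,

$$\frac{d\varphi}{dv}=\frac{2v}{\sqrt{e^{v^2}-1}}\ge1\qquad\text{for }0<v\le\sqrt2 .$$

Thus $\varphi_1\ge\varphi_0+2w$.

Let $F$ be the Fejér mean of degree $n$ of the indicator of $\{\varphi_0+w<|\varphi|\le\pi\}$. The Fejér kernel has mass at most $\pi/(nw)=\delta/4$ outside $[-w,w]$. So $0\le F\le1$, with $F\le\delta/4$ on $[0,\varphi_0]$ and $F\ge1-\delta/4$ on $[\varphi_1,\pi]$.

Hence $p=F+\delta/4$ is admissible at $x_1$, and (2) gives $\Gamma(x_1)\le\gamma'+\delta/2+2E_n\le\gamma$. It follows that

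$$\sqrt{\widehat x}\le(1+2\sqrt2\,w)\sqrt{x_0}+2w\sqrt{H_n}.$$

Since $H_n/n^2=4mh(n)$, this proves (a).

(b) Let

$$g=1-\left(\frac{\sin((n+1)\varphi/2)}{(n+1)\sin(\varphi/2)}\right)^2,$$

regarded as a polynomial of degree $n$ in $u$, and let $b=H/n^2$. We show in the Appendix that

$$\tfrac1{54}\min(1,\lambda/b)\le g(e^{-\lambda/H})\le\min(1,\lambda/b). \tag{3}$$

So $p=54(b/x)g$ is admissible at any $x\le b$. Bound the contributions of the $k$ largest $\lambda_i$ using $g\le1$. Then (2) gives

$$\Gamma(x)\le\frac{54}x\Big[\frac{mS_k}{2N}+b\Big(\frac kN+E_n\Big)\Big].$$

Take $n=\max\{1,\lfloor\log_{12}(1+k/\sqrt N)\rfloor\}$. Then $n\asymp L_k$ and $E_n\le48(k+\sqrt N)/(N\sqrt\alpha)$. Put

$$A=\frac{27mS_k}{\gamma N},\qquad\kappa=\frac{54\cdot49}{\sqrt\alpha}\cdot\frac{k+\sqrt N}{\gamma N}.$$

We have shown that $\widehat x\le A+\kappa b$ whenever $A+\kappa b\le b$. Choose $c$ so that $\kappa\le1/2$, and let $b$ be the smallest $2^lH_n/n^2$ that is at least $2A$. Then $b\le\max(4mh(n),4A)$, so $\widehat x\le3A+4\kappa mh(n)$. ∎

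## 5 Lower Bounds

CUBS uses one radius for all the curves. The next theorem applies even when every ball has its own radius and only half of the balls need to be small.

**Theorem 3** *Let $\alpha,\gamma\le1/10$ and $N\ge N_0$, and consider any $(\gamma,\alpha)$-honest balls.*

*(a) Suppose that $\gamma N\ge\max(k,\sqrt N)$. There is a $\Theta$ with at most $k$ non-flat curves for which, with probability at least $1/2$, more than half of the squared radii are at least*

$$c\,\frac{(k+\sqrt N)\,h(L_k)}{\gamma N}.$$

*(b) Suppose that $\gamma N\le N^{1/2-\delta}$, where $0<\delta\le1/2$. At $\Theta=0$, with probability at least $1/2$, more than half of the squared radii are at least*

$$c\Big(\sqrt{\frac{\log N}m}+\frac{\log N}m\Big).$$

*The constants are absolute in (a) and depend only on $\delta$ in (b).*

Take $t_i=0$ in Theorem 2. Part (a) above shows that the remainder in Theorem 2(b) has the optimal order. With $k=\lfloor\gamma'N\rfloor$ and $\gamma'>0$, it shows the same for Theorem 2(a). The order in part (b) is attained by the balls of Baraud (2004) at level $\alpha/N$.

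### 5.1 Two Priors

From now on let $X_i=\sqrt m\,Y_i$ and $\lambda_i=m\|\theta_i\|^2$. A law $P$ on $[0,\infty)$ defines a prior: independently for each curve, draw $\lambda_i$ from $P$ and give $\theta_i$ a uniform direction. Let $f_P$ be the resulting density of $X_i$, and write $f_x$ when $P=\delta_x$.

Let $\Delta_j$ be the difference between the $j$th moments of compactly supported laws $P$ and $Q$. The Appendix proves that

$$\int\frac{(f_P-f_Q)^2}{f_0}=\sum_{j\ge1}\frac{\Delta_j^2}{w_j},\qquad w_j\ge\max\Big\{(2m)^jj!,\ \Big(\frac{j(m+j)}6\Big)^j\Big\}, \tag{4}$$

$$\int\frac{f_x^2}{f_0}\le\exp\Big(\min\Big\{\frac{x^2}{2m},\,x\Big\}\Big), \tag{5}$$

$$\log\frac{f_x(X)}{f_0(X)}\ge\max\Big\{-\frac x2,\ \frac x2\log\frac{\|X\|^2}m-\frac{x^2}{4m}\Big\}. \tag{6}$$

**Lemma 1** *Let $\alpha,\gamma\le1/10$. Suppose that laws $P,Q$ and numbers $x,\pi_0>0$ satisfy the following.*

1. *Under $P$, more than $\min(k,N/100)$ curves are non-flat with probability at most $.05$.*
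2. *$N\int(f_Q-f_P)^2/f_P\le.005$.*
3. *Under $Q$, the posterior probability of $\lambda_i\ge x$ is below $\pi_0$ with probability at most $.002$.*
4. *A $\mathrm{Binomial}(\lceil.35N\rceil,\pi_0)$ variable exceeds $\gamma N$ with probability at least $.9$.*

*Then for any honest balls there is a $\Theta$ with at most $k$ non-flat curves for which, with probability at least $1/2$, more than half of the squared radii are at least $x/(4m)$.*

**Proof.** Suppose not. Let $S$ be the set of $i$ such that $\mathbb B_i$ contains $0$ and has squared radius below $x/(4m)$. Under $P$, with probability at least $.95(1/2-\alpha)\ge.38$,

$$|S|\ge N/2-N/100-\gamma N\ge.39N .$$

By condition 2, the two laws of the data are within $.05$ in total variation. So the same event has probability at least $.33$ under $Q$.

By condition 3 and Markov's inequality, more than $.04N$ posterior probabilities fall below $\pi_0$ with probability at most $.05$. Thus, with probability at least $.28$, at least $.35N$ members of $S$ have posterior probability at least $\pi_0$.

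If $i\in S$ and $\lambda_i\ge x$, then $\mathbb B_i$ misses. The curves are independent given the data. Hence more than $\gamma N$ balls miss with probability at least $.28\times.9>\alpha$, contradicting honesty. ∎

### 5.2 Proof of Theorem 3

Let $\epsilon$ be a small constant.

(a) Put $a=8\gamma$ and $\pi_0=a/2$. Condition 4 holds for large $N$, because the binomial mean is at least $1.4\gamma N$ and $\gamma N\ge\sqrt N$.

In both cases below, $Q$ has mass $a$ at a point $x\le\epsilon\sqrt m$ and mass at most $\epsilon$ outside $\{0,x\}$. By (5), the total variation distance from $f_Q$ to $f_x$ is then at most $2\epsilon$. So $f_x<f_Q/2$ has probability at most $4\epsilon$ under $Q$. The posterior probability is at least $af_x/f_Q$, and condition 3 follows.

*Case $k\le\sqrt N$.* Take

$$P=\delta_0,\qquad Q=(1-a)\delta_0+a\delta_x,\qquad x=\frac{\epsilon\sqrt{mN}}{\gamma N}.$$

By (5), the left side of condition 2 is at most $Na^2x^2/m=64\epsilon^2$. Lemma 1 gives the claim.

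*Case $k>\sqrt N$.* Put

$$n=\lceil L_k\rceil,\qquad\Lambda=\epsilon\sqrt{n(m+n)},\qquad x=\frac{\epsilon k}{\gamma N}\cdot\frac\Lambda{n^2}.$$

Let $x_j=\Lambda\sin^2(j\pi/2n)$ for $0\le j\le n$, so that $0=x_0<x<x_1$. Let $\ell_j$ be the Lagrange weights at $x$. Thus $q(x)=\sum_j\ell_jq(x_j)$ for every polynomial $q$ of degree at most $n$. From the product formula, $0<\ell_0<1$ and $\ell_j$ has sign $(-1)^{j-1}$ for $j\ge1$.

Apply the interpolation identity to the polynomials $q(\lambda)=\sin^2(n\arcsin\sqrt{\lambda/\Lambda})$ and $q=1$. This gives

$$u:=\sum_{j\text{ odd}}\ell_j\le\frac{n^2x}\Lambda=\frac{\epsilon k}{\gamma N},\qquad v:=\sum_{j\ge2\text{ even}}|\ell_j|=\ell_0+u-1\le u .$$

Define

$$P=(1-au)\delta_0+a\sum_{j\text{ odd}}\ell_j\delta_{x_j},\qquad Q=(1-a-av)\delta_0+a\delta_x+a\sum_{j\ge2\text{ even}}|\ell_j|\delta_{x_j}.$$

These are probability laws with the same first $n$ moments. Under $P$, the expected number of non-flat curves is at most $8\epsilon k$. Since $k/10\le N/100$, Markov's inequality gives condition 1.

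For $j>n$,

$$|\Delta_j|\le a(x/\Lambda+2u)\Lambda^j\le24\epsilon(k/N)\Lambda^j .$$

Also $f_P\ge f_0/2$. By (4),

$$N\int\frac{(f_Q-f_P)^2}{f_P}\le2(24\epsilon)^2\frac{k^2}N\sum_{j>n}(6\epsilon^2)^j\le C\epsilon^2\frac{k^2}Ne^{-n}\le C\epsilon^2 .$$

So condition 2 holds. Finally, $x/m=\epsilon^2kh(n)/(\gamma N)$ and $h(n)\asymp h(L_k)$.

(b) Let $L=\log N$ and take

$$P=\delta_0,\qquad Q=(1-a)\delta_0+a\delta_x,\qquad a=N^{-1/2-\delta/4},\qquad x=\epsilon\sqrt{L(m+L)},$$

with $\epsilon=\delta/8$. By (5), the left side of condition 2 is at most $N^{-\delta/2+2\epsilon}$, which tends to zero.

Let $R=f_x/f_0$. If $L>m$, the first bound in (6) gives $R\ge N^{-\epsilon}$. If $L\le m$, then $m$ is large, and under $f_0$ we have $\|X\|^2\ge m-45\sqrt m$ with probability at least $.999$. On that event the second bound in (6) gives

$$\log R\ge-64\epsilon\sqrt L-\epsilon^2L/2 .$$

In either case, for large $N$, the event $R<N^{-\delta/4}$ has probability at most $.001+a\le.002$ under $Q$.

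The posterior probability is $aR/(1-a+aR)$, so condition 3 holds with $\pi_0=aN^{-\delta/4}/2$. Condition 4 holds because $N\pi_0=N^{1/2-\delta/2}/2$. ∎

## 6 Example: Smooth Curves with Exceptions

Let $\mathcal F_\beta(c_0)=\{\theta:\sum_jj^{2\beta}\theta_j^2\le c_0^2\}$. Let $\mathcal C_k$ be the set of arrays with all but at most $k$ curves in $\mathcal F_\beta(c_0)$. Honesty is still required for every array. Define

$$\psi=m^{-2\beta/(2\beta+1)}+\frac{k+\sqrt N}{N\sqrt m\,L_k^{3/2}}.$$

**Theorem 4** *Fix $\alpha,\gamma\in(0,1/10]$ and $\beta,c_0>0$. Let $N\ge N_0$ and $k\le\gamma N/2$. The following hold with constants that do not depend on $k$.*

*(a) CUBS with blockwise James–Stein centers satisfies $\widehat r^{\,2}\le C\psi$ with probability at least $.8$, for every $\Theta\in\mathcal C_k$. It does not use $\beta$, $c_0$ or $k$.*

*(b) For any $(\gamma,\alpha)$-honest balls there is a $\Theta\in\mathcal C_k$ for which, with probability at least $1/2$, more than half of the squared radii are at least $c\psi$.*

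**Proof.** (a) Apply the James–Stein rule to the dyadic blocks of $Y_i'$, leaving blocks of size below four unshrunk. With noise variance $\sigma^2$, the risk on a block $B$ is at most $\min(\|\theta_B\|^2,|B|\sigma^2)+4\sigma^2$ (Tsybakov, 2009, Chapter 3). Summing with $\sigma^2=2/m$ gives $\mathbb Ed_i^2\le Cm^{-2\beta/(2\beta+1)}$ on $\mathcal F_\beta(c_0)$. Hence

$$S_k\le CNm^{-2\beta/(2\beta+1)}$$

with probability at least $.9$.

If $k+\sqrt N\le c\gamma N$, apply Theorem 2(b) and $h(L_k)\le m^{-1/2}L_k^{-3/2}+1/m$. Otherwise $k\asymp N$, and we apply Theorem 2(a) with $\gamma'=3\gamma/4$. In that case $d(\gamma')^2\le4S_k/(\gamma N)$ and $h(\log N)\le h(L_k)$.

(b) Theorem 3(a) gives the second term of $\psi$. For the first, let $J=\lfloor m^{1/(2\beta+1)}\rfloor$ and $\zeta=\epsilon/\sqrt m$, with $\epsilon\le c_0$ small. Let the first $J$ coordinates of each curve be independent fair signs times $\zeta$, and set the rest to zero. These curves lie in $\mathcal F_\beta(c_0)$.

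Any guess at the sign of $\theta_{ij}$ has posterior error probability at least

$$\frac1{1+e^{2m\zeta|Y_{ij}|}}\ge\frac12-\frac{m\zeta|Y_{ij}|}2,$$

and $\mathbb E(m\zeta|Y_{ij}|)\le\epsilon+\epsilon^2$. By Markov's inequality, with probability at least $.95$, the average of this bound over $j\le J$ is at least $.45$ for at least $.96N$ curves.

If a ball of squared radius below $J\zeta^2/10$ covers, its center has fewer than $J/10$ wrong signs. For each of the curves just described, such a ball misses with posterior probability at least $(.45-.1)/.9>.38$.

Suppose that, for every $\Theta\in\mathcal C_k$, half of the balls are this small with probability above $1/2$. Then, with prior probability at least $.45$, the number of misses conditionally dominates a $\mathrm{Binomial}(\lceil.46N\rceil,.38)$ variable. For large $N$ this contradicts honesty. Finally, $J\zeta^2\asymp m^{-2\beta/(2\beta+1)}$. ∎

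For $k\le\sqrt N$, the second term of $\psi$ has order $(Nm)^{-1/2}$. For $k\asymp N$, it has order $m^{-1/2}(\log N)^{-3/2}$. Comparing each with the first term gives the conditions $N\gtrsim N_\beta$ and $\log N\gtrsim N_\beta^{1/3}$ stated in the Introduction.

## 7 Example: Nearly Flat Curves

Suppose that every curve has norm at most $\rho$, with $\rho=o(m^{-1/4})$. For an unknown direction, no single curve of this size can be distinguished from a flat one. Here we can find the exact constant. Define

$$A_s=\cosh\Big(\frac1s\operatorname{arccosh}\frac1{\sqrt\gamma}\Big).$$

**Theorem 5** *Fix $\alpha,\gamma\in(0,1)$ and an integer $s\ge1$. Let $m,N\to\infty$, and suppose that $\varepsilon=m\rho^4$ satisfies $N\varepsilon^s\to\infty$ and $N\varepsilon^{s+1}\to0$. Let $\mathcal D=\{\Theta:\max_i\|\theta_i\|\le\rho\}$.*

*(a) If $A>A_s$, there are balls, depending on $\rho$ and honest for large $m$, whose radii all equal $A\rho$ with probability tending to one uniformly on $\mathcal D$.*

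*(b) If $0<A<A_s$, any honest balls satisfy*

$$\limsup\ \inf_{\Theta\in\mathcal D}\mathbb P_\Theta(\text{all radii}\le A\rho)\le\alpha .$$

For $\gamma=.05$, the factors $A_1,\dots,A_4$ are $4.47$, $1.65$, $1.28$ and $1.15$. Within one step, additional curves give no first-order improvement.

**Proof.** Let $\Lambda=m\rho^2$ and $g(\lambda)=T_s(\sqrt{\lambda/\Lambda})^2$. This is a polynomial of degree $s$. It is nonnegative on $[0,\infty)$, at most one on $[0,\Lambda]$, and increasing beyond $\Lambda$. Also $g(A_s^2\Lambda)=1/\gamma$.

(a) A polynomial $F(\xi)$ has an unbiased polynomial estimator based on $X\sim N(\xi,I_m)$. By Hermite expansion, its variance is $\sum_{l\ge1}\|\nabla^lF(\xi)\|^2/l!$.

Take $F=\|\xi\|^{2j}$ and $\lambda=\|\xi\|^2$. Up to permutation of indices, $\nabla^lF$ is a sum of boundedly many terms $\lambda^{j-a-b}\xi^{\otimes a}\otimes I^{\otimes b}$ with $a+2b=l$. Each has squared norm at most $\lambda^{2j-l}m^{l/2}$.

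Put $y_i=\lambda_i/\Lambda$ and $\omega=\sqrt m/\Lambda=\varepsilon^{-1/2}$. The unbiased estimator of $g(\lambda_i)$ thus has variance at most $C(\omega^{2s}+\omega y_i^{2s-1})$. Let $\widehat\mu$ be the average of these estimators and let $\mu$ be its mean. Since $y_i^s\le C(1+g(\lambda_i))$ and $\sum y_i^{2s-1}\le(\sum y_i^s)^{2-1/s}$,

$$\mathbb V(\widehat\mu)\le C\Big(\frac{\omega^{2s}}N+\frac\omega{N^{1/s}}(1+\mu)^2\Big)=o\big((1+\mu)^2\big), \tag{7}$$

uniformly over all $\Theta$.

Define $\delta>0$ by $\gamma g(A^2\Lambda)=1+2\delta$. Center every ball at zero. Use radius $A\rho$ if $\widehat\mu\le1+\delta$, and infinite radius otherwise. On $\mathcal D$ we have $\mu\le1$. If more than $\gamma N$ curves have norm above $A\rho$, then $\mu\ge1+2\delta$. Both claims now follow from (7) and Chebyshev's inequality.

(b) Choose $B$ with $\max(A,1)<B<A_s$ and put $x=B^2\Lambda$. Let $\ell_j$ be the Lagrange weights at $x$ for the nodes $x_j=\Lambda\cos^2(j\pi/2s)$, $0\le j\le s$. Now $\ell_j$ has sign $(-1)^j$, and interpolating $g$ gives $\sum_{j\text{ even}}\ell_j=g(x)$. So

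$$P=\frac1{g(x)}\sum_{j\text{ even}}\ell_j\delta_{x_j},\qquad Q=\frac1{g(x)}\Big(\delta_x+\sum_{j\text{ odd}}|\ell_j|\delta_{x_j}\Big)$$

are probability laws with the same first $s$ moments. The prior defined by $P$ is supported on $\mathcal D$, while $Q(\{x\})=1/g(x)>\gamma$.

By (4), $\int(f_P-f_Q)^2/f_0=O(\varepsilon^{s+1})$. If $\Lambda\le1$, (6) gives $f_P\ge f_0/2$ everywhere. If $\Lambda>1$ and $\varepsilon$ is small, it gives the same bound outside the set

$$\{\|X\|^2<m-m/(2\Lambda)\}.$$

This set has probability at most $e^{-1/(16\varepsilon)}$ under $f_0$, by the bound $\mathbb P(\chi_m^2\le m-t)\le e^{-t^2/(4m)}$. By stochastic ordering, its probability under $f_P$ or $f_Q$ is no larger.

The squared Hellinger distance between $f_P$ and $f_Q$ is therefore $O(\varepsilon^{s+1})=o(1/N)$. So the total variation distance between the two laws of the data tends to zero.

Under $Q$, given the data and $\lambda_i=x$, the direction of $\theta_i$ has density at most $\exp(\sqrt x\|X_i\|)$ relative to the uniform law. This is $e^{o(m)}$ on the event $\|X_i\|\le2\sqrt m$, whose probability tends to one. A ball of radius at most $A\rho$ meets the sphere of radius $B\rho$ in a cap of uniform measure at most $e^{-m(1-A^2/B^2)/2}$.

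Hence the expected fraction of curves that have $\lambda_i=x$ and are covered by such a ball tends to zero. When all radii are at most $A\rho$, the fraction of misses is then at least $1/g(x)-o_P(1)$. By honesty, this event has probability at most $\alpha+o(1)$ under $Q$, and hence under $P$. ∎

## 8 Discussion

Li's bound arises because a small signal spread over many frequencies cannot be seen in one curve. If many curves carry such a signal, it becomes visible in the average, which gives the radius $(Nm)^{-1/4}$. A minority of arbitrary curves can imitate that average and many higher moments as well. The gain from pooling then falls from a power of $N$ to a power of $\log N$.

Since Steps 3 and 4 are conditional on $Y'$, they can be run separately in each of $K$ clusters found from $Y'$, at level $\alpha/K$. Each cluster then has its own radius and its own guarantee.

The results have several limits. We assumed Gaussian errors with known variance. Some knowledge of the variance is necessary, because unrestricted curves can imitate additional noise. The constants in Theorems 2–4 were not optimized, and we have not assessed the method at the sample sizes of a particular experiment. We have not determined the optimal order when $\gamma N$ is close to $\sqrt N$, or when $k$ is close to or larger than $\gamma N$.

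## Appendix

### The Variance of $\widehat M$

If $V\sim\chi_m^2(\lambda)$, then $\mathbb Ee^{-tV}=(1+2t)^{-m/2}e^{-t\lambda/(1+2t)}$. Take $t=z/(1-2z)$, and then twice this value. A summand of $\widehat M(z)$ has mean $e^{-z\lambda}$ and second moment $(1-4z^2)^{-m/2}e^{-y}$, where $y=2z\lambda/(1+2z)$. Its variance is

$$\big[(1-4z^2)^{-m/2}-1\big]e^{-y}+e^{-y}(1-e^{-2zy}).$$

For $z\le1/4$, the first term is at most $e^{3mz^2}-1$. The second is at most $2zye^{-y}\le z$. This proves (1).

### The Polynomial in Theorem 2(b)

Let $\nu=n+1$ and $y=\sin^2(\varphi/2)=1-e^{-\lambda/H}$. Then

$$g=\frac2{\nu^2}\sum_{i,j=0}^n\sin^2\frac{(i-j)\varphi}2,\qquad\frac2{\nu^2}\sum_{i,j=0}^n(i-j)^2=\frac{\nu^2-1}3 .$$

Since $|\sin jt|\le|j||\sin t|$, we get $g\le\min(1,n^2y)$.

If $\nu^2y\ge2$, the definition of $g$ gives $g\ge1/2$. Otherwise $|i-j|\varphi/2\le\pi/\sqrt2$ for all $i,j$. On $[0,\pi/\sqrt2]$ we have $\sin t\ge t/3$, so $g\ge n^2y/27$. Now (3) follows from $\frac12\min(1,\lambda/H)\le y\le\lambda/H$.

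### Spherical Mixtures

Let $U$ be uniform on the unit sphere in $\mathbb R^m$. Gaussian integration gives

$$\int\frac{f_xf_{x'}}{f_0}=\mathbb Ee^{\sqrt{xx'}\,U_1}=\sum_{j\ge0}\frac{(xx')^j}{w_j},\qquad w_j=2^jj!\prod_{i=0}^{j-1}(m+2i).$$

Integrating twice against $P-Q$ gives the identity in (4). The bounds on $w_j$ follow from $j!\ge(j/e)^j$ and

$$\prod_{i<j}(m+2i)\ge\max(m^j,j!)\ge\Big(\frac{m+j}{1+e}\Big)^j .$$

The first bound on $w_j$, together with $U_1\le1$, gives (5).

Jensen's inequality applied to $f_x/f_0=e^{-x/2}\,\mathbb E_Ue^{\sqrt x\langle U,X\rangle}$ gives the first bound in (6). For the second, let $W\sim\mathrm{Poisson}(x/2)$. The Poisson representation of the noncentral chi-squared law gives

$$\frac{f_x(X)}{f_0(X)}=\mathbb E_W\frac{\|X\|^{2W}}{\prod_{i<W}(m+2i)}\ge\mathbb E_W\exp\Big(W\log\frac{\|X\|^2}m-\frac{W(W-1)}m\Big).$$

Apply Jensen's inequality again, using $\mathbb EW=x/2$ and $\mathbb EW(W-1)=x^2/4$.
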